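# Error doubling in sequential group knockoffs: sharp worst-case limits on FDR robustness, and a symmetrized repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential group knockoffs are drawn from $M$ regressions, one per group, each of which uses the knockoffs already drawn. Wang et al. (2023) use them for false discovery rate (FDR) control across data sources and leave open how accurate the regressions must be. We answer this for samplers that are fixed or trained on separate rows, in the worst case over test statistics. Fix the level $q$ and the number of sources, each with $n$ rows. A Hellinger error $h$ per regression is harmless when $nh^2 2^M$ is small. This is sharp for every design with a nondegenerate continuous variable in each group: when $nh^2 2^M$ is large and the first $\lceil 1/q\rceil$ groups are null, errors in those groups alone can drive the FDR close to one. In Gaussian examples, the failure also arises from exponentially small shrinkage and from ordinary least-squares estimation error. Under a mild condition on the null groups, symmetrizing each regression over the earlier pairs replaces $2^M$ by $M$, and this rate is sharp for the symmetrized sampler.

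**Keywords**: Error propagation, FDR, Group knockoffs, Lower bounds, Robustness

## 1 Introduction

Model-X knockoffs require the distribution of the covariates, which in practice is estimated. For mixed continuous and categorical data, the sequential construction avoids a joint model. It regresses one group on the other groups and on the knockoffs drawn so far, samples from the fit, and moves to the next group. A later regression therefore learns the mistakes of the earlier ones. We determine how much this can cost, and how to prevent it.

### 1.1 A motivating example

Setting 1 of Wang et al. (2023) includes an experiment with three sites, 1000 rows per site, 40 groups and level $q=0.2$. Each group has three continuous variables and one categorical variable. Keep this covariate distribution and suppose that the first five groups are null.

By Theorem 4.2 with $\delta=10^{-6}$, there is a sequential sampler whose last 35 regressions are exact and whose first five have uniform relative density error below $2.1\times10^{-6}$. For suitable test statistics, which would be valid with exact knockoffs, its FDR exceeds $0.99$.

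### 1.2 Selecting simultaneous signals with fitted knockoffs

There are $K$ independent sites. Site $k$ has $n_k$ i.i.d. rows $(X,Y)$, where $X=(X_1,\dots,X_M)$ and each $X_m$ is a group of variables. Let $\mathcal H_k=\{m: Y\perp X_m\mid X_{-m}\text{ at site }k\}$ and $\mathcal H=\bigcup_k\mathcal H_k$. A selection $\widehat S\subseteq[M]$ has

$$\mathrm{FDR}=\mathbb E\left[\frac{|\widehat S\cap\mathcal H|}{|\widehat S|\vee1}\right].$$

We ask how small the regression errors must be to keep the FDR near $q\in(0,1)$ for all permitted test statistics. Throughout, $r=\lceil1/q\rceil$.

### 1.3 Related prior work

The exact sequential construction is due to Candès et al. (2018). Kormaksson et al. (2021) implemented it with fitted regressions and assessed its FDR by simulation. Wang et al. (2023) extended it to groups and proved validity when the true conditional laws are used. They also anticipate an extension of the known robustness bounds to their procedure.

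The closest such bound is that of Barber, Candès and Samworth (2020), extended to several sites by Dai and Zheng (2023, Theorem 2). It inflates $q$ by $e^\epsilon$, where $\epsilon$ bounds the observed Kullback–Leibler (KL) error of each null feature. Its hypothesis is that the entire sampler is exactly pairwise exchangeable with respect to estimated laws of $X_m$ given $X_{-m}$. Sequentially fitted regressions need not satisfy this hypothesis. Our examples show that no comparable bound holds in terms of their errors. Fan, Gao and Lv (2025) prove robustness for particular statistics, given a close coupling to exact knockoffs.

Two ingredients below are borrowed. Passing from a total variation bound to an error bound is standard; see Berrett et al. (2020). Our repair enforces the "knockoff symmetry" condition from the characterization of exact samplers by Bates et al. (2021). It does so with random swaps, which Romano et al. (2020) used to train knockoff generators.

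### 1.4 Our contribution

For samplers that are fixed or trained on separate rows, we prove the following.

- The squared error of step $m$ is amplified by at most $2^{M-m}$ (Theorem 4.1).
- In the worst case over errors and statistics, the factor $2^M$ is necessary, up to a constant depending on $q$ and $K$. This holds for every design with a nondegenerate continuous variable in each group, even with independent features, when the first $r$ groups are null (Theorem 4.2).
- On a well-conditioned Gaussian design, exponentially small shrinkage sends the FDR of the usual least-squares statistic to one (Theorem 4.3).
- A symmetrized sampler accumulates squared errors additively. If the null groups are jointly null, this gives an FDR bound with $M$ in place of $2^M$, which is sharp for that sampler (Theorem 4.4).
- For Gaussian least-squares fits, with $M$ fixed and large samples, the worst-case number of training rows needed per labeled row is between orders $2^M$ and $M2^M$. After symmetrization, order $M^2$ suffices (Theorem 4.5).

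## 2 Sequential group knockoff construction with errors

We drop the site index. Write $d_H^2(P,P')=1-\int\sqrt{dP\,dP'}$. Then $d_H$ is a metric, $d_H^2$ is subadditive over products, and $d_H^2\le \mathrm{TV}\le\sqrt2\,d_H$.

**Definition 2.1 (Sequential sampler).** Let $V_m=(X_{-m},\widetilde X_1,\dots,\widetilde X_{m-1})$. A sequential sampler draws $\widetilde X_m\sim Q_m(\cdot\mid V_m)$ for $m=1,\dots,M$, independently across rows and without using $Y$. The law of $(X,\widetilde X_1,\dots,\widetilde X_m)$ is written $P_m=P_{m-1}Q_m$, where $P_0$ is the law of $X$.

If the kernels $Q_m$ are trained on separate rows, we condition on those rows, except in Theorem 4.5.

**Definition 2.2 (Regression error).** For a law $P$ of $(X_m,V_m)$, let $\mathcal C_mP$ be the law obtained by appending a conditionally independent copy $\widetilde X_m$ of $X_m$ given $V_m$. The *target* of step $m$ is $\mathcal L(X_m\mid V_m)$ under $P_{m-1}$. Its error is $h_m=d_H(P_m,\mathcal C_mP_{m-1})$, so that

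$$h_m^2=\mathbb E\,d_H^2\big(Q_m(\cdot\mid V_m),\,\mathcal L(X_m\mid V_m)\big).$$

The step is *exact* if $h_m=0$.

The target is what the $m$th regression estimates, since that regression sees the knockoffs actually drawn. If every step is exact, the sampler is Algorithm 1 of Wang et al. (2023). The law of $(X,\widetilde X,Y)$ is then invariant under swapping any null pair $(X_m,\widetilde X_m)$ (their Web Appendices A and C).

## 3 Symmetrized sequential knockoff method

### 3.1 Preliminaries

Site $k$ computes statistics $Z^k,\widetilde Z^k\in\mathbb R^M$. They are *compatible* if swapping pair $m$ in all rows exchanges $Z_m^k$ with $\widetilde Z_m^k$ and changes nothing else. The generalized simultaneous (GS) knockoff+ procedure forms $W_m=\prod_k(Z^k_m-\widetilde Z^k_m)$. It selects $\{m:W_m\ge\tau\}$, where $\tau$ is the least nonzero value $t$ among the $|W_m|$ with

$$\frac{1+\#\{m:W_m\le-t\}}{\#\{m:W_m\ge t\}\vee1}\le q.$$

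If there is no such value, nothing is selected. Every FDR below refers to this procedure.

**Fact 3.1** (Dai and Zheng, 2023; Wang et al., 2023, Theorem 4.1 and its proof). *Suppose that the sites are independent, the statistics are compatible, and the data law at site $k$ is invariant under swapping each pair in $\mathcal H_k$. Then $\mathrm{FDR}\le q$.*

We use two conditions.

- **(C)** Each group $m$ contains a real coordinate $T_m$ such that $(T_1,\dots,T_M)$ has a Lebesgue density conditionally on all other coordinates of $X$.
- **(J)** At each site, $Y\perp X_{\mathcal H_k}\mid X_{-\mathcal H_k}$.

Condition (C) is what we mean by a nondegenerate continuous variable in each group. By the intersection property of conditional independence, (J) holds whenever $X$ has a positive density with respect to a product measure over the groups.

### 3.2 Algorithm

For $m=1,\dots,M$:

- *Step 1: Swap.* Copy the training rows. In each copied row, swap each earlier pair $(X_l,\widetilde X_l)$, $l<m$, independently with probability $1/2$.
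- *Step 2: Fit.* Regress $X_m$ on the swapped version of $V_m$, using any learner.
- *Step 3: Sample.* For each training or labeled row, draw $\widetilde X_m$ from the fit, evaluated at a freshly swapped copy of $V_m$.

Let $\bar P_m$ be the average of $P_m$ over all swaps of pairs $1,\dots,m$. We call a sampler *symmetrized* if every $Q_m(\cdot\mid v)$ is invariant under swaps of the earlier pairs in $v$. Its errors are

$$\bar h_m=d_H(\bar P_{m-1}Q_m,\ \mathcal C_m\bar P_{m-1}).$$

The algorithm above is symmetrized. The target in Step 2 is swap invariant and $d_H^2$ is convex, so $\bar h_m$ is at most the learner's error in Step 2. If all $\bar h_m$ vanish, induction gives $P_m=\bar P_m$, and we recover the exact construction. For linear regressions one can instead use the sums $X_l+\widetilde X_l$ as regressors.

## 4 Main results

Write $h_{km}$ and $\bar h_{km}$ for the errors at site $k$.

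**Theorem 4.1 (Upper bound).** *For all designs, responses, sequential samplers and compatible statistics,*

$$\mathrm{FDR}\le q+\Big[2\sum_{k}n_k\Big(\sum_{m=1}^M2^{(M-m)/2}h_{km}\Big)^2\Big]^{1/2}.$$

Appendix B gives the proof. If $n_k=n$ and all $h_{km}\le h$, the excess over $q$ is at most $3.5\sqrt{Knh^22^M}$.

**Theorem 4.2 (Matching lower bound).** *Let $M>r$, $0<\delta\le1/2$ and $\eta>0$. Suppose that (C) holds at every site and that $[r]\subseteq\mathcal H$. There are sequential samplers and compatible statistics with the following properties.*

1. *Every step $m>r$ is exact.*
2. *For $m\le r$, the density of $Q_m(\cdot\mid v)$ relative to its target lies in $[\frac{1-\delta}{1+\delta},\frac{1+\delta}{1-\delta}]$, and $h_{km}\le\delta$.*
3. $\mathrm{FDR}\ge1-\eta-r\sum_k\exp(-n_k\delta^2\,2^{M-r-2})$.

Appendix C gives the construction. For fixed $q$ and $K$, the tolerable squared error on each such design is therefore of order exactly $2^{-M}/n$.

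The errors and statistics in Theorem 4.2 are designed for the purpose. In the next result, the error is shrinkage of the regression mean and the statistic is a standard one.

**Theorem 4.3 (Shrinkage).** *Fix $q$ and $K$. For all large $M$ there is a centered Gaussian design with $M$ singleton groups and condition number at most 3 for which the following holds.*

*Use this design at every site, with $n_k\ge2M$ and with $Y\sim N(0,1)$ independent of $X$. If the target of step $m$ is $N(\mu_m,\sigma_m^2)$, draw*

$$\widetilde X_m\sim N\big((1-\delta\sigma_m)\mu_m,\ \sigma_m^2\big),\qquad\delta=e^{-qM/10}.$$

*Let $Z^k,\widetilde Z^k$ be the absolute least-squares coefficients of $Y$ on $(X,\widetilde X)$, without intercept. Then all $h_{km}\le\delta$, and $\mathrm{FDR}\to1$ as $M\to\infty$, uniformly in the $n_k$.*

Appendix D gives the proof.

**Theorem 4.4 (Symmetrized samplers).**

*(a) Under (J), every symmetrized sampler and all compatible statistics satisfy*

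$$\mathrm{FDR}\le q+\Big[2\sum_kn_k\sum_{m=1}^M\bar h_{km}^2\Big]^{1/2}.$$

*(b) Let $M=r(s+1)$ for an integer $s\ge1$, and let $0<\delta\le1/2$. There are a model satisfying (J), symmetrized samplers with all $\bar h_{km}\le\delta$, and compatible statistics such that $\mathrm{FDR}\ge1-r\sum_k\exp(-n_ks\delta^2/32)$.*

Appendix E proves both parts.

Finally, we let the errors come from estimation. Take singleton groups and nonsingular centered Gaussian designs. Each site has $n$ labeled rows and $N$ independent training rows of $X$. It runs the sequential construction on the training rows, fitting each step by least squares without intercept and using the mean squared residual as the variance. It then applies the fitted kernels to the labeled rows. The statistics may depend on the training rows, and the FDR is averaged over them.

**Theorem 4.5 (Training sample size).** *Fix $M$, $K$ and the designs, and let $n,N\to\infty$ with $n/N\to\rho\in(0,1]$.*

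*(a) For all responses and compatible statistics, $\limsup\mathrm{FDR}\le q+2\sqrt{K\rho M2^M}$.*

*(b) Suppose that $M>r$ and that, at every site, $X$ has precision matrix $I+\mathbf1\mathbf1^\top$ and $Y$ is independent of $X$. For suitable compatible statistics,*

$$\liminf\mathrm{FDR}\ge1-36Kr2^r(\rho2^M)^{-1/3}.$$

*(c) Suppose instead that step $m$ uses the regressors $(X_l+\widetilde X_l)_{l<m}$ and $(X_l)_{l>m}$. For all responses and compatible statistics, $\limsup\mathrm{FDR}\le q+\frac M2\sqrt{K\rho}$.*

Appendix F gives the proof.

## 5 Discussion

The failures above do not come from misspecification. In Theorems 4.3 and 4.5(b), every target is exactly a Gaussian linear model. They occur because a regression that is exact for its own target also reproduces whatever asymmetry the earlier pairs contain. Symmetrization removes that asymmetry before the next regression can learn it.

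Our results have three limitations. First, except in Theorem 4.3, the lower bounds use specially chosen statistics. They limit guarantees covering all compatible statistics, but do not show that the group lasso entry statistic of Wang et al. (2023) fails. Second, Theorem 4.2 does not cover purely categorical groups, for which the sharp base of the exponential remains open. Third, we do not analyze regressions fitted on the labeled rows themselves.

## Appendix A: Technical lemmas

**Lemma A.1.** *For any laws $P,P'$ of $(X_m,V_m)$, we have $d_H^2(\mathcal C_mP,\mathcal C_mP')\le2d_H^2(P,P')$.*

*Proof.* Let $u,u'$ be the densities of $V_m$ with respect to a common measure. Let $\alpha(v)$ be the affinity, $1-d_H^2$, of the two conditional laws of $X_m$ given $V_m=v$. Then $1-d_H^2(P,P')=\int\sqrt{uu'}\,\alpha$. Since $\alpha^2\ge2\alpha-1$ and $\int\sqrt{uu'}\le1$,

$$1-d_H^2(\mathcal C_mP,\mathcal C_mP')=\int\sqrt{uu'}\,\alpha^2\ge1-2d_H^2(P,P').\qquad\square$$

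**Lemma A.2.** *Let $X\sim N(0,(I+c_1\mathbf1\mathbf1^\top)^{-1})$ with $c_1>0$ and singleton groups. Suppose that step $m$ draws from $N(\theta_m\mu_m,\sigma_m^2)$, where $N(\mu_m,\sigma_m^2)$ is its target and $\theta_m$ is a real constant. Define*

$$c_{m+1}=c_m+\frac{\theta_m^2c_m^2}{1+c_m},\qquad a_m=\frac{c_m}{c_{m+1}},\qquad\gamma_m=\frac{c_m}{1+c_m}.$$

*Then, with $\ell_m=\sum_{l<m}a_l(X_l+\theta_l\widetilde X_l)$,*

$$\sigma_m^2=\frac1{1+c_m},\qquad\mu_m=-\gamma_m\Big(\ell_m+\sum_{l>m}X_l\Big).$$

*If $|\theta_m|\le1$, then $a_m\in[1/2,1]$.*

*Proof.* We claim that, up to terms involving only the earlier pairs, $-2$ times the log density of $P_{m-1}$ is

$$\sum_{l\ge m}x_l^2+c_m\Big(\ell_m+\sum_{l\ge m}x_l\Big)^2.$$

This holds for $m=1$, and it implies the stated target at step $m$. Put $w=\ell_m+\sum_{l>m}x_l$. Step $m$ adds $(1+c_m)(\tilde x_m+\theta_m\gamma_mw)^2$. The terms involving $w$ then sum to $c_{m+1}w^2+2c_m(x_m+\theta_m\tilde x_m)w$. Completing the square proves the claim for $m+1$. Finally, $c_m\le c_{m+1}\le2c_m$ when $|\theta_m|\le1$. $\square$

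## Appendix B: Proof of Theorem 4.1

Let $P_0^*=P_0$ and $P_m^*=\mathcal C_mP_{m-1}^*$. The triangle inequality and Lemma A.1 give

$$d_H(P_m,P_m^*)\le h_m+\sqrt2\,d_H(P_{m-1},P^*_{m-1}).$$

Hence $d_H(P_M,P_M^*)\le\sum_m2^{(M-m)/2}h_m$. Appending $Y\mid X$ to both laws preserves their distance.

Now sum $d_H^2$ over rows and sites and use $\mathrm{TV}\le\sqrt2\,d_H$. The total variation distance between the actual and exact data laws is at most the second term in the theorem. The false discovery proportion lies in $[0,1]$, and its mean under the exact law is at most $q$ by Fact 3.1. $\square$

## Appendix C: Proof of Theorem 4.2

We work at one site with $n$ rows. The construction is first made on finite alphabets and then embedded in the fine digits of $T_1,\dots,T_M$.

### C.1 A design on finite alphabets

Fix an integer $L\ge2$. Group $m$ is $A_m=(U_m,F_m)$, with a label $U_m\in[L]$. For $m\le r$, $F_m$ is a sign. For $m>r$, it is a table of signs indexed by $[r]\times[L]^{m-r}$. All labels, signs and table entries are independent and uniform. For $j\le r$, define

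$$f_j(A_j,A_{>r})=F_j\prod_{m>r}F_m(j,U_j,U_{r+1},\dots,U_{m-1}).$$

This function averages to zero over its first argument. At step $j\le r$, draw $\widetilde A_j$ with density $1-\delta f_j(\cdot,A_{>r})$ relative to the uniform law. The target at this step is uniform, because no earlier draw used $A_j$. All later steps are exact.

For $S\subseteq\{r+1,\dots,M\}$, let $A^S$ be $A_{>r}$ with $A_l$ replaced by $\widetilde A_l$ for $l\in S$. Let $E_m=\{U_l\ne\widetilde U_l\text{ for all }l\le m\}$. We claim that for $m\ge r$, the density of $P_m$ relative to the uniform law equals, on $E_m$,

$$D_m=\prod_{j\le r}\ \prod_{S\subseteq\{r+1,\dots,m\}}\big(1-\delta f_j(\widetilde A_j,A^S)\big).\tag{1}$$

For $m=r$ this is the definition of the sampler. Suppose that it holds for $m-1\ge r$. The event $E_{m-1}$ is determined by $V_m$. On this event, the factors of $D_{m-1}$ read distinct entries of the table $F_m$, so $D_{m-1}$ averages to one over $A_m$. It is therefore the conditional density of $A_m$ given $V_m$. The exact step multiplies $D_{m-1}$ by the same expression with $\widetilde A_m$ in place of $A_m$. This proves (1).

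Consider the $2r2^{M-r}$ signs $f_j(A_j,A^S)$ and $f_j(\widetilde A_j,A^S)$. On $E_M$ they read distinct entries of $F_M$ and $\widetilde F_M$. Under the uniform law, given any labels in $E_M$, they are therefore independent and fair. By (1), it follows that:

- $P_M(E_M)=(1-1/L)^M\ge1-M/L$.
- Given $E_M$, the signs are independent under $P_M$. Each $f_j(A_j,A^S)$ has mean $0$, and each $f_j(\widetilde A_j,A^S)$ has mean $-\delta$.

The exact steps have thus turned each biased sign into $2^{M-r}$ independent signs with the same bias.

For $j\le r$, set

$$Z_j=\sum_{\text{rows}}\sum_Sf_j(A_j,A^S),\qquad\widetilde Z_j=\sum_{\text{rows}}\sum_Sf_j(\widetilde A_j,A^S).$$

Set $Z_m=\widetilde Z_m=0$ for $m>r$. These statistics are compatible, because swapping a pair $m>r$ only permutes the sets $S$. Given that $E_M$ holds in every row, $Z_j-\widetilde Z_j$ is a sum of $2n2^{M-r}$ independent signs with total mean $n2^{M-r}\delta$. Hoeffding's inequality gives

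$$\mathbb P(Z_j\le\widetilde Z_j\text{ for some }j\le r)\le nM/L+r\exp(-n\delta^22^{M-r-2}).\tag{2}$$

### C.2 Transfer to a design satisfying (C)

Keep $L$ fixed and let $t$ be a positive integer. Divide each interval $[i/t,(i+1)/t)$ into equal parts indexed by the alphabet of $A_m$. Let $A_m$ be the index of the part containing $T_m$. Let $B_m$ record the interval, the position within the part, and the other coordinates of group $m$. Then $X_m$ corresponds bijectively to $(A_m,B_m)$.

For any design, define the sampler as follows. At step $j\le r$, reweight the target by $\psi=1-\delta f_j(\widetilde A_j,A_{>r})$ and normalize. Make all later steps exact. The density ratio in the theorem follows immediately. The squared affinity between the sampling law and its target is

$$1-\frac{\operatorname{Var}\sqrt\psi}{\mathbb E\psi}\ge1-\delta^2,$$

where the moments are taken under the target. Here we used $\operatorname{Var}\sqrt\psi\le(1-\sqrt{1-\delta^2})/2\le\delta^2/2$ and $\mathbb E\psi\ge1/2$. Hence $h_j\le\delta$.

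Obtain $P_0'$ from $P_0$ by averaging the conditional density in (C) over the grid cubes of side $1/t$. These averages converge in $L^1$, so dominated convergence gives $\mathrm{TV}(P_0,P_0')\to0$ as $t\to\infty$. Under $P_0'$, the vector $A$ is uniform and independent of $B$. The laws $P_m'$ generated from $P_0'$ are therefore products of the process in C.1 for $A$ and the exact process for $B$. In particular, (2) holds under $P_M'$.

We show by induction that $\mathrm{TV}(P_m,P_m')\to0$. If this holds for $m-1$, Lemma A.1 gives $\mathrm{TV}(\mathcal C_mP_{m-1},\mathcal C_mP'_{m-1})\to0$, which settles the case $m>r$.

For $m\le r$, write $f=f_m(\widetilde A_m,A_{>r})$. Let $\bar f$ be its conditional mean given $V_m$ under $\mathcal C_mP_{m-1}$. Then

$$dP_m=\frac{1-\delta f}{1-\delta\bar f}\,d(\mathcal C_mP_{m-1}),\qquad dP'_m=(1-\delta f)\,d(\mathcal C_mP'_{m-1}).$$

The bounded function $f\operatorname{sign}(\bar f)$ has mean $\mathbb E|\bar f|$ under $\mathcal C_mP_{m-1}$ and mean zero under $\mathcal C_mP'_{m-1}$. Thus $\mathbb E|\bar f|\to0$. Since $1-\delta\bar f\ge1/2$, the induction is complete.

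Choose $L$ large and then $t$ large at each site. With at least the probability claimed in the theorem, $W_1,\dots,W_r$ are positive, while all other $W_m$ are zero. Since $1/r\le q$, the procedure then selects exactly $[r]\subseteq\mathcal H$. $\square$

## Appendix D: Proof of Theorem 4.3

Let $J=M+1-\lfloor qM/2\rfloor$, so that $M/2\le J<M$ for large $M$. Use Lemma A.2 with $c_1=1/J$ and $\theta_m=1-\delta\sigma_m\in[1-\delta,1]$. The precision matrix $\Omega=I+\mathbf1\mathbf1^\top/J$ has condition number $1+M/J\le3$. Also, $h_m^2\le\delta^2\mathbb E\mu_m^2/8\le\delta^2/8$, because $\operatorname{Var}X_m\le1$.

**Growth of $c_m$.** Put $u_m=1/c_m$ and $y_m=\theta_m^2/(u_m+1+\theta_m^2)$. Then $u_{m+1}=u_m(1-y_m)\ge u_m-1$. Hence $c_m\le1$ for $m\le J$, and $c_{J+1}\le2$.

At each step, $u_m+2\log u_m$ decreases by at least $(u_m+2)y_m\ge\theta_m^2\ge1-2\delta$. Summing over the steps gives

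$$\log c_{M+1}\ge\frac{M-J}2-\log J-\delta M=\frac{qM}4-O(\log M).\tag{3}$$

**The least-squares coefficients.** Let $\Gamma$ be the covariance of $(X,\widetilde X)$. The augmented design matrix is $G\Gamma^{1/2}$, where $G$ has i.i.d. standard normal entries. The vector $(G^\top G)^{-1}G^\top Y$ is rotation invariant and almost surely nonzero. The coefficient vector therefore has the law of a positive random multiple of $(\xi,\tilde\xi)\sim N(0,\Gamma^{-1})$, for every $n\ge2M$.

The quadratic form of $\Gamma^{-1}$ is $x^\top\Omega x+\sum_m(\tilde x_m-\theta_m\mu_m)^2/\sigma_m^2$. Put $\kappa_m=\theta_m\gamma_m/\sigma_m$, so that $\kappa_m^2=c_{m+1}-c_m$. With independent $\xi^0\sim N(0,\Omega)$ and $\zeta\sim N(0,I_M)$, Lemma A.2 gives the representation

$$\xi_j=\xi^0_j+\sum_{m<j}\kappa_m\zeta_m+a_j\sum_{m>j}\kappa_m\zeta_m,\qquad\tilde\xi_j=\frac{\zeta_j}{\sigma_j}+a_j\theta_j\sum_{m>j}\kappa_m\zeta_m.$$

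Let $\Xi=\sum_{m>J}\kappa_m\zeta_m$, whose variance is at least $c_{M+1}-2$. For $j\le J$ we have $\xi_j=a_j\Xi+e_j$ and $\tilde\xi_j=a_j\theta_j\Xi+\tilde e_j$. The remainders are centered Gaussian with variance at most $1+c_{J+1}\le3$. Since $a_j\sigma_j\ge1/(2\sqrt2)$,

$$\min_{j\le J}\big(|\xi_j|-|\tilde\xi_j|\big)\ge\delta|\Xi|/3-O_P(\sqrt{\log M}).$$

By (3), $\delta\Xi$ has standard deviation at least $\exp(qM/40-O(\log M))$. Thus $W_1,\dots,W_J$ are all positive with probability tending to one. At the smallest threshold, the knockoff+ ratio is then at most $(1+M-J)/J\le q$. The selection is nonempty, and every group is null. $\square$

## Appendix E: Proof of Theorem 4.4

**Part (a).** Put $R=\bar P_{m-1}Q_m$. Since $Q_m$ is invariant, $R$ is the average of $P_m$ over swaps of the earlier pairs. Hence $\bar P_m=(R+R')/2$, where $R'$ is the image of $R$ under swapping pair $m$.

We have $dP_m/dR=dP_{m-1}/d\bar P_{m-1}$. Moreover, $\log(dR/d\bar P_m)$ is invariant under the earlier swaps, so it has the same mean under $P_m$ and $R$. It follows that

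$$\mathrm{KL}(P_m\|\bar P_m)=\mathrm{KL}(P_{m-1}\|\bar P_{m-1})+\mathrm{KL}(R\|\bar P_m).$$

Let $\alpha(v)$ be the affinity between $Q_m(\cdot\mid v)$ and the conditional law of $X_m$ under $\bar P_{m-1}$. Bounding KL by the $\chi^2$ divergence gives

$$\mathrm{KL}(R\|\bar P_m)\le\frac12\int\frac{(dR-dR')^2}{dR+dR'}\le2d_H^2(R,R')=2(1-\mathbb E\alpha^2)\le4\bar h_m^2.$$

Thus $\mathrm{KL}(P_M\|\bar P_M)\le4\sum_m\bar h_m^2$.

By (J), the law of $Y$ given $X$ has a version that depends only on the non-null groups. Append $Y$ to both $P_M$ and $\bar P_M$ using this version. The divergence is unchanged, and the second law is invariant under every swap in $\mathcal H_k$. Summing the divergences over rows and sites, we obtain the result from Pinsker's inequality and Fact 3.1.

**Part (b).** Let the first $rs$ groups be single signs $a_{jl}$, for $j\in[r]$ and $l\in[s]$. Let the last $r$ groups be vectors of signs $(b_{j1},\dots,b_{js})$. All signs are independent and fair. Let $Y$ be an injective real encoding of all the $a_{jl}$. The last $r$ groups are exactly the nulls, and (J) holds.

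Draw the sign $\tilde a_{jl}$ with conditional mean $\delta b_{jl}$. This kernel ignores the earlier pairs, its target is uniform, and its error is at most $\delta$. In the last $r$ steps, use the symmetrized target itself.

The triples $(a,\tilde a,b)$ are independent across $(j,l)$. After a random swap, each has density $1+\delta b(a+\tilde a)/2$ relative to the uniform law. So the $\tilde b$ are drawn independently with conditional means $\delta(a+\tilde a)/2$, and $\mathbb E[a(\tilde b-b)]=\delta/2$.

For the $j$th null group, take

$$Z=-\sum_{\text{rows}}\sum_la_{jl}b_{jl},\qquad\widetilde Z=-\sum_{\text{rows}}\sum_la_{jl}\tilde b_{jl},$$

with the $a_{jl}$ decoded from $Y$. Set all other statistics to zero. These statistics are compatible. Each difference $Z-\widetilde Z$ is a sum of $ns$ independent terms in $[-2,2]$ with mean $\delta/2$. By Hoeffding's inequality, it is nonpositive with probability at most $\exp(-ns\delta^2/32)$. If all differences are positive at every site, exactly the $r$ null groups are selected. $\square$

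## Appendix F: Proof of Theorem 4.5

### F.1 First-order behavior of the fits

For a training row, let $\omega=(X,\varepsilon)$, where $\varepsilon\sim N(0,I_M)$ is the noise used to draw its knockoffs. Let $G_0=\mathbb E\,\omega\omega^\top$, and let $\widehat G$ be its empirical version. By induction over the steps, all fitted parameters are smooth functions of $\widehat G$ near $G_0$. At $G_0$ they give the exact sampler. This also holds for the regressors in (c), because exact conditional means are symmetric in the earlier pairs. Below, $\mu_m$ and $\sigma_m$ refer to the exact sampler.

Let $\hat\vartheta_m$ collect the fitted coefficients and variance at step $m$. Let $\vartheta_m$ be the population parameters of the same regression for a fresh row passed through the earlier fitted kernels. Write $(X,\widetilde X_{<m})=\widehat\Lambda\omega$. Then

$$\hat\vartheta_m-\vartheta_m=\Psi(\widehat\Lambda\widehat G\widehat\Lambda^\top)-\Psi(\widehat\Lambda G_0\widehat\Lambda^\top),$$

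where $\Psi$ is the smooth map from second moments to regression parameters. Replacing $\widehat\Lambda$ by its limit changes this difference by $O_P(1/N)$. The usual theory for Gaussian regression with i.i.d. rows therefore gives

$$\sqrt N(\hat\vartheta_m-\vartheta_m)\Rightarrow N(0,\mathcal I_m^{-1}),\tag{4}$$

where $\mathcal I_m$ is the Fisher information under the exact sampler.

### F.2 Parts (a) and (c)

To second order, $8d_H^2$ is the Fisher quadratic form. In (a), it follows from (4) that $8Nh_m^2\Rightarrow\chi^2_{M+m-1}$. Apply Theorem 4.1 conditionally on the training rows, truncating its second term at one. Pass to any subsequence along which the scaled errors converge jointly. Bounded convergence and the Jensen and Minkowski inequalities bound the limiting excess FDR by

$$\sqrt{2K\rho}\,\sum_m2^{(M-m)/2}\sqrt{2M/8}\le2\sqrt{K\rho M2^M}.$$

In (c), the sampler is symmetrized and (J) holds. We have $P_{m-1}=N(0,\widehat\Gamma)$, where $\widehat\Gamma=\Gamma_0+O_P(N^{-1/2})$ and $\Gamma_0$ is swap invariant. Let $P^\circ$ be the centered Gaussian law whose covariance is the swap average of $\widehat\Gamma$. As families indexed by $\widehat\Gamma$, both $\bar P_{m-1}$ and $P^\circ$ are differentiable in quadratic mean. At $\Gamma_0$ they coincide and have the same score, namely the swap average of the Gaussian score. Hence $d_H(\bar P_{m-1},P^\circ)=o_P(N^{-1/2})$.

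Under $P^\circ$, the conditional mean of $X_m$ depends on the earlier pairs only through their sums. The joint covariance of $X_m$ and the regressors is the same as under $P_{m-1}$. The conditional law under $P^\circ$ therefore has parameter $\vartheta_m$. By Lemma A.1,

$$\big|\bar h_m-d_H(P^\circ Q_m,\mathcal C_mP^\circ)\big|\le(1+\sqrt2)\,d_H(\bar P_{m-1},P^\circ).$$

There are $M-1$ coefficients and one variance, so (4) gives $8N\bar h_m^2\Rightarrow\chi^2_M$. The same limiting argument, now with Theorem 4.4(a), bounds the excess by $\sqrt{2K\rho M^2/8}$. This proves (c).

### F.3 Part (b)

Apply Lemma A.2 with $c_1=1$ and all $\theta_m=1$. We have $c_2=3/2$ and $2c_m-1\le c_{m+1}\le2c_m$. Hence

$$\sigma_M^2\le2^{3-M},\qquad\sigma_j^2\ge2^{-r}\ \ (j\le r),\qquad\gamma_M\ge\tfrac12.\tag{5}$$

Fix $j\le r$. In a regression on $V_M$, call the coefficient of $X_j$ minus that of $\widetilde X_j$ the *contrast*. Let $\widehat\Delta$ and $\Delta$ be the contrasts of $\hat\vartheta_M$ and $\vartheta_M$. On the labeled rows, regress $(X_M+\widetilde X_M)/2$ on $V_M$, and let $\Delta^*$ be the resulting contrast.

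Define $Z_j$ and $\widetilde Z_j$ as $\widehat\Delta$ times the coefficients of $X_j$ and $\widetilde X_j$ in this labeled regression. Set the statistics of groups $m>r$ to zero. These statistics are compatible, and $Z_j-\widetilde Z_j=\widehat\Delta\Delta^*$.

**The fitted contrast is not too small.** Write $\widehat\Delta=\Phi(\widehat G)$, with $\Phi(G_0)=0$. By the delta method, $\sqrt N\widehat\Delta\Rightarrow N(0,v^2)$, where $v^2$ is the variance of $\phi(\omega)=D\Phi(G_0)[\omega\omega^\top]$.

Perturb the law of $\omega$ by replacing $\varepsilon_j$ with $\varepsilon_j-t\mu_j$, and call the new second-moment matrix $G_t$. The score at $t=0$ is $-\varepsilon_j\mu_j$, which has variance at most one. Fitting the sampler at $G_t$ produces exactly the process of Lemma A.2 with $\theta_j=1-t\sigma_j$ and all other $\theta_m=1$. Thus $\Phi(G_t)=-\gamma_Ma_j\sigma_jt+o(t)$.

This derivative is also the covariance of $\phi$ with the score. The Cauchy–Schwarz inequality and (5) give

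$$v\ge\gamma_Ma_j\sigma_j\ge2^{-r/2}/4.$$

**The labeled rows measure it precisely.** Let $w$ be the vector defining the contrast, and let $\Gamma_V=\operatorname{Cov}(V_M)$ under the exact sampler. Exchangeability and $\operatorname{Var}(X_j-\widetilde X_j)=2\sigma_j^2$ give $\Gamma_Vw=\sigma_j^2w$. Hence $w^\top\Gamma_V^{-1}w=2/\sigma_j^2$, and (4) yields

$$\sqrt N(\widehat\Delta-\Delta)\Rightarrow N(0,2\sigma_M^2/\sigma_j^2).$$

Given the training rows, the labeled regression is a Gaussian linear model with contrast $(\widehat\Delta+\Delta)/2$. Its noise variance tends to $\sigma_M^2/2$. Therefore

$$\sqrt n\,\big(\Delta^*-(\widehat\Delta+\Delta)/2\big)\Rightarrow N(0,\sigma_M^2/\sigma_j^2).$$

By Minkowski's inequality and (5), every subsequential weak limit of $\sqrt N(\Delta^*-\widehat\Delta)$ has second moment at most

$$\frac{4\sigma_M^2}{\rho\sigma_j^2}\le\frac{32\cdot2^r}{\rho2^M}.$$

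Put $z=(\rho2^M)^{-1/3}$. If $\widehat\Delta\Delta^*\le0$, then $\sqrt N|\widehat\Delta|\le z$ or $\sqrt N|\Delta^*-\widehat\Delta|\ge z$. The Gaussian density bound and Markov's inequality give

$$\limsup\mathbb P(Z_j\le\widetilde Z_j)\le z/v+32\cdot2^rz\le36\cdot2^rz.$$

If $Z_j>\widetilde Z_j$ for all $j\le r$ at every site, the procedure selects exactly the null groups $1,\dots,r$. A union bound over these $Kr$ events proves (b). $\square$
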